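# Optimal Limiting Regret under Uniform Fairness in Multiple-play Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner plays $K$ of $M$ stochastic arms per round and must have played each arm $i$ at least $\lfloor c_it\rfloor$ times by every round $t$. Jin, Kim and Suh (2026) obtain $O(1)$ regret under this requirement when all $c_i<1/(M-K+1)$. We remove that restriction: one algorithm is exactly fair and has bounded regret for every feasible vector of positive quotas. We also determine the optimal size of the $O(1)$ term, up to universal factors, when the relevant gap is small. In the regime of Jin et al. it is $\Theta((M-K)\ln K/\Delta)$, regardless of the quotas, where $\Delta$ separates the $(K-1)$-th and $K$-th best arms. Matching upper and lower bounds also hold for equal quotas beyond that regime.

## 1. Introduction

A recommendation platform often promises each item a minimum share of exposure while it is still learning which items users like. In the multiple-play bandit model of this task, the platform shows $K$ of $M$ items per round, and item $i$ has a quota $c_i$. A policy is *uniformly fair* if every quota is met after every round.

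Jin et al. (2026) give a uniformly fair algorithm with $O(1)$ regret when $\max_ic_i<1/(M-K+1)$ (their Theorems 3.5 and 3.6). For $\max_ic_i<K/M$ they establish fairness without a regret bound. Two questions remain.

The first is whether the restriction on the quotas is needed. Feasibility requires only $c_i\le1$ and $\sum_ic_i\le K$. For $K=M/2$, the existing regret theorem lets the quotas occupy fewer than two of the $M/2$ slots.

The second is how large the $O(1)$ term must be. An early extra play of a poor arm can be recovered, because it counts toward later quotas. With several plays per round, however, some arms should be played in *every* round, and a missed play of such an arm is never recovered. We show that these misses determine the limiting regret.

Our contributions are the following.

(i) We give an algorithm, Fair-Buffer(K), that is uniformly fair and has bounded regret for every feasible $c\in(0,1]^M$. Its regret bound is linear in the inverse gaps and logarithmic in the inverse quotas (Theorems 3.2–3.4).

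(ii) Suppose all quotas lie in $\big(\frac{L-1}{M-K+L-1},\frac{L}{M-K+L}\big]$ for an integer $1\le L<K$. Let $\Delta$ be the gap between the $(K-L)$-th and $(K-L+1)$-th means. The limiting regret of the algorithm is $O(\Gamma/\Delta+M\ln M)$, where

$$\Gamma=\frac{(K-L)(M-K)}{K}\,\ln\frac{K^2}{(K-L)L}\tag{1}$$

(Theorem 4.1). The case $L=1$ contains the whole regime of Jin et al.'s regret theorems.

(iii) For the same quotas and small $\Delta$, every uniformly fair policy has limiting regret $\Omega(\Gamma/\Delta)$ on some instance with gap $\Delta$ (Theorem 4.2).

## 2. Problem Formulation

Let $1\le K<M$ and $N=M-K$. Arm $i\in[M]$ has i.i.d. rewards in $[0,1]$ with unknown mean $\theta_i$, and different arms are independent. For the analysis we label the arms so that $\theta_1\ge\dots\ge\theta_M$. Ties are allowed.

In each round the policy plays $K$ distinct arms and observes their rewards. Let $n_{i,t}$ be the number of plays of arm $i$ in the first $t$ rounds, and let $r_{i,t}=t-n_{i,t}$ be its number of *misses*. The mean of the first $n$ rewards of arm $i$ is $\hat\theta_{i,n}$.

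A policy is uniformly fair if, almost surely, $n_{i,t}\ge\lfloor c_it\rfloor$ for all $i$ and $t$. We call $c\in(0,1]^M$ *feasible* if $\sum_ic_i\le K$. This condition is necessary for uniform fairness.

As in Jin et al., the fairness-aware regret is

$$\mathcal R_c(T)=\max_n\sum_i\theta_in_i-\sum_i\theta_i\,\mathsf E[n_{i,T}],\tag{2}$$

where $n$ ranges over the count vectors of $T$-round schedules with $n_i\ge\lfloor c_iT\rfloor$ for all $i$. The *limiting regret* is $\limsup_{T\to\infty}\mathcal R_c(T)$.

We write

$$b_i=1-c_i,\qquad \bar b=\max_ib_i,\qquad \sigma=K-\sum_ic_i,$$

so that $\sum_ib_i=N+\sigma$. For a set $H$ of arms, $b(H)$ and $c(H)$ denote sums over $H$. We put $\ln_+x=\max\{\ln x,0\}$. The letter $C$ denotes a universal constant that may change between occurrences.

## 3. Fair-Buffer(K)

### 3.1. Optimal Allocation and Regret Decomposition

Let $k$ be the largest integer with $b_1+\dots+b_k\le\sigma$. Define

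$$p=k+1,\qquad S=[k],\qquad U=\{p,\dots,M\},\qquad\delta=\sigma-b(S)\in[0,b_p).$$

We call the arms in $S$ *saturated* and arm $p$ the *pivot*. The definitions give

$$K=k+c(U)+\delta,\qquad b(U)=N+\delta\in[N,2N],\qquad p\le K.\tag{3}$$

The optimal playing rates $x^*$ are $1$ on $S$, $c_p+\delta$ at the pivot, and $c_j$ for $j>p$. Complete proofs of all theorems are in the appendices.

**Theorem 3.1.** *Let*

$$\Phi_T(n)=\sum_{i\in S}(\theta_i-\theta_p)(T-n_i)+\sum_{j\in U}(\theta_p-\theta_j)(n_j-\lfloor c_jT\rfloor).$$

*For every feasible $c$ and every policy, $\mathcal R_c(T)\le\mathsf E\,\Phi_T(n_{\cdot,T})$. Equality holds for all sufficiently large $T$.*

The two sums involve different gaps:

$$\Delta_+=\min\{\theta_i-\theta_p:\theta_i>\theta_p\},\qquad\Delta_-=\min\{\theta_p-\theta_j:\theta_j<\theta_p\},$$

where $\min\emptyset=\infty$.

### 3.2. The Algorithm

The algorithm maintains fractional counts $Y_i(t)$ and rounds them online. It keeps $Y_i(t)$ above a floor $\ell_i(t)$, which contains a buffer for the rounding error. Set

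$$D=2\lceil\log_2M\rceil+5,\qquad\ell_i(t)=\min\{t,\ c_it+D\},\qquad a_i(t)=\ell_i(t+1)-\ell_i(t).$$

The *credit* of arm $i$ is $B_i(t)=Y_i(t)-\ell_i(t)$. Let $u_i(t)$ be an index computed from the first $t$ rounds.

> **Algorithm 1: Fair-Buffer(K)**
>
> **Warm-up.** If $\sigma>0$, let $t_0=\lceil M(D+1)/\sigma\rceil$ and $v_i=\lceil\ell_i(t_0)\rceil/t_0$. If $\sigma=0$, let $t_0=\infty$ and $v=c$. For $0\le t<t_0$, play in round $t+1$ the $K$ arms with the smallest $(n_{i,t}+1)/v_i$. Then set $Y_i(t_0)=n_{i,t_0}$.
>
> **Step $t$, for $t\ge t_0$.**
>
> 1. *Fill.* List the arms by decreasing $u_i(t)$ and set $y=a(t)$. Going down the list, raise each $y_i$ toward $1$, stopping when $\sum_iy_i=K$. Let $\pi$ be the first listed arm with $y_\pi<1$.
> 2. *Repay.* Going up from the bottom of the list, for each arm $j$ behind $\pi$, move the amount $\min\{a_j(t),B_j(t),1-y_\pi\}$ from $y_j$ to $y_\pi$. Call the result $y(t)$ and set $Y(t+1)=Y(t)+y(t)$.
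> 3. *Round.* In round $t+1$ play all arms of $F(t)=\{i:\ell_i(t+1)=t+1\}$. Give the remaining slots to the other arms with the largest $Y_i(t+1)-n_{i,t}$.

The algorithm uses neither the horizon nor the gaps, and it takes $O(M\log M)$ operations per round.

**Theorem 3.2.** *For every feasible $c$ and any indices, Fair-Buffer(K) is well defined and uniformly fair. For $t\ge t_0$ it satisfies*

$$Y_i(t)\ge\ell_i(t),\qquad n_{i,t}\ge Y_i(t)-D,\qquad n_{i,t}\ge c_it.$$

*Sketch of Proof:* The warm-up is an earliest-deadline rule that builds the buffers. Concavity of the floors keeps the later steps feasible. A convex potential bounds the rounding lag by $D$. □

Our quantitative bounds use the index

$$u_i(t)=\hat\theta_{i,n_{i,t}}+\beta(n_{i,t},t),\qquad\beta(n,t)=\sqrt{\frac8n\ln_+\frac{\kappa t}{n}},\qquad\kappa=\frac{K\bar b}{N}.\tag{4}$$

Define

$$G=\sum_{j\in U}b_j\ln\Big(e+\frac{\kappa}{\max\{c_j,\delta/|U|\}}\Big),\qquad G_0=\sum_{j\in U}b_j\ln\Big(e+\frac\kappa{c_j}\Big).$$

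By (3), $N\le G\le G_0\le2N\ln\big(e+K/(Nc_{\min})\big)$, where $c_{\min}=\min_i c_i$.

**Theorem 3.3.** *For every feasible $c$ and every instance, Fair-Buffer(K) with index (4) satisfies*

$$\sup_T\mathcal R_c(T)\le C\Big(\frac G{\Delta_+}+\frac{G_0}{\Delta_-}+M\ln M\Big),\qquad\limsup_{T\to\infty}\mathcal R_c(T)\le C\Big(\frac G{\Delta_+}+M\ln M\Big).$$

*Sketch of Proof:* Apart from the cost of the buffers, a saturated arm is missed only when it is underestimated or an arm of $U$ is overestimated. Overestimation is corrected by quota plays or by the spare capacity $\delta$. The repayment step eventually cancels the credit of every arm worse than the pivot, so $\Delta_-$ disappears in the limit. □

Bounded regret also holds for the two indices used by Jin et al.

**Theorem 3.4.** *For every feasible $c$ and every instance, Fair-Buffer(K) with the UCB1 or KL-UCB index satisfies $\sup_T\mathcal R_c(T)<\infty$.*

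## 4. The Optimal Limiting Regret

For $L\in[K]$, we say that $c$ lies in *band $L$* if

$$\frac{L-1}{N+L-1}<c_i\le\frac L{N+L}\qquad\text{for all }i.$$

These thresholds also appear in Section 4 of Jin et al. Every feasible vector of equal quotas lies in a band, and band $1$ contains every vector covered by their regret theorems.

In band $L$, any $N+L$ of the $b_j$ sum to at least $N$, and any $N+L-1$ of them sum to less than $N$. Hence $k=K-L$, whatever the order of the means. For $L=K$ there is no saturated arm, and Theorem 3.3 gives limiting regret $O(M\ln M)$ with no dependence on the gaps. For $L<K$ the answer is governed by the quantity $\Gamma$ in (1).

**Theorem 4.1.** *If $c$ lies in band $L<K$, then Fair-Buffer(K) with index (4) satisfies*

$$\limsup_{T\to\infty}\mathcal R_c(T)\le C\Big(\frac\Gamma{\Delta_+}+M\ln M\Big).$$

*Sketch of Proof:* For $L\le K/2$ we show that $G\le C\Gamma$. For $L>K/2$ the quotas limit the early misses, and later overestimation is exponentially unlikely. □

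**Theorem 4.2.** *Let $c$ lie in band $L<K$, and let $0<\Delta\le(500L)^{-1/2}$. For every uniformly fair policy, even a randomized one that knows $\Delta$, there is a Bernoulli instance with $\theta_{K-L}-\theta_{K-L+1}=\Delta$ on which*

$$\liminf_{T\to\infty}\mathcal R_c(T)\ge\frac{\Gamma}{32000\,\Delta}.$$

*Sketch of Proof:* A policy with few misses yields a test of whether a randomly chosen arm is saturated. The two error probabilities of this test are of order $k/K$ and $L/K$. Such a test needs $\Omega(\Delta^{-2}\ln(K^2/(kL)))$ samples of that arm. □

**Corollary 4.3.** *Let $c$ lie in band $L<K$, and let $0<\Delta\le\min\{(500L)^{-1/2},\ \Gamma/(M\ln M)\}$. With universal implied constants,*

$$\inf_{\text{uniformly fair policies}}\ \ \sup_{\theta_{K-L}-\theta_{K-L+1}\ge\Delta}\ \ \limsup_{T\to\infty}\mathcal R_c(T)=\Theta(\Gamma/\Delta).$$

*In particular, if $K\ge2$ and $0<c_i\le1/(M-K+1)$ for all $i$, this value is $\Theta\big((M-K)\ln K/\Delta\big)$.*

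**Remark 4.4.** The explicit constant in Appendix D of Jin et al. depends on $\theta_K-\theta_{K+1}$ and stays bounded as $\theta_{K-1}-\theta_K\to0$. No uniformly fair policy has such a bound.

To see this, take $M=3$, $K=2$, $c_i=1/3$, and Bernoulli means $(\frac12+\Delta,\frac12,0)$ or $(\frac12,\frac12+\Delta,0)$. By round $3h$, the first two arms have at least $h$ misses in total. If $h$ is a small multiple of $\Delta^{-2}$, Pinsker's inequality puts the two laws of these rounds within total variation $1/2$. On one of the instances the best arm therefore has at least $h/2$ misses with probability at least $1/4$. The limiting regret on that instance is $\Omega(1/\Delta)$.

Their estimate of the probability that a top arm is not played omits the case in which that arm ranks exactly $K$-th. This example concerns their constant and does not contradict their $O(1)$ statement.

## 5. Related Work

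Multiple-play bandits go back to Anantharam et al. (1987). Minimum playing rates were studied by Li et al. (2019), Claure et al. (2019) and Patil et al. (2020). For $K=1$, Patil et al. obtain uniform fairness with constant regret, and their rule already counts past exploration toward future quotas.

For multiple plays, Li et al. meet the quotas asymptotically. The UCB-LP algorithm of Liu et al. (2022) has constant regret and meets the quotas in expectation. Our fill step solves an optimistic linear program of the same kind. Jin et al. (2026) is the closest work. It achieves uniform fairness with multiple plays and identifies the three-part structure of the optimum for $k=K-1$, which Theorem 3.1 extends. Compared with these works, we obtain exact pathwise fairness with bounded regret for all feasible positive quotas, together with the matching bounds of Section 4. Merit-based fairness (Wang et al., 2021; Sharma et al., 2026) is a different objective.

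Several of our tools come from elsewhere:

- Schedules that meet fixed feasible rates are due to Baruah et al. (1996). Our warm-up is a deadline rule in the style of Brucker et al. (1977).
- Our rounding step is greedy emptying in the multi-processor cup game, for which Kuszmaul (2020) proved logarithmic backlog. We need a variant with negative fills and arriving cups, so we include a proof.
- Index (4) and its peeling analysis follow Lai (1987), Audibert and Bubeck (2009), and Degenne and Perchet (2016), with a different scale $\kappa$.
- Lower bounds of order $1/\Delta$ in bounded-regret problems appear in Bubeck et al. (2013). Our use of data processing follows Garivier et al. (2019).

## 6. Summary

Uniform fairness is compatible with bounded regret for every feasible vector of positive quotas. In each band $L<K$, the optimal limiting regret for small gaps is $\Theta(\Gamma/\Delta)$, and one gap-independent algorithm attains it. We have not shown that the additive term $M\ln M$ is necessary, nor that $G$ is optimal for quota vectors spanning several bands.

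## A. Proof of Theorem 3.1

On vectors with $\sum_in_i=KT$, the quantity $\sum_i\theta_in_i+\Phi_T(n)$ does not depend on $n$. Therefore

$$\mathcal R_c(T)=\mathsf E\,\Phi_T(n_{\cdot,T})-\min_n\Phi_T(n),$$

where $n$ ranges as in (2). On these vectors $\Phi_T\ge0$, which proves the inequality.

For equality, set $n_i=T$ on $S$ and $n_j=\lfloor c_jT\rfloor$ for $j>p$, and give the remaining plays to $p$. By (3),

$$(c_p+\delta)T\le n_p\le(c_p+\delta)T+M.$$

Since $c_p+\delta<1$, we have $n_p\le T$ for large $T$. The vector is then realized by McNaughton's (1959) wrap-around rule: list $n_i$ consecutive copies of each arm $i$, and assign the entries to the $T$ rounds cyclically. It has $\Phi_T(n)=0$. □

## B. Proof of Theorem 3.2

**Lemma B.1.** *Let $v\in(0,1]^M$ satisfy $\sum_iv_i\le K$. Playing the $K$ arms with the smallest $(n_{i,t}+1)/v_i$ maintains $n_{i,t}\ge\lfloor v_it\rfloor$.*

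*Proof.* We show by induction on $t$ that

$$\sum_i(\lfloor v_is\rfloor-n_{i,t})^+\le K(s-t)\qquad\text{for all integers }s\ge t.$$

This holds at $t=0$. The case $s=t$ is the lemma, and it implies that each summand is at most $s-t$.

Fix $s\ge t+1$. A summand is positive exactly when $(n_{i,t}+1)/v_i\le s$, so the rule gives these arms priority. If there are at least $K$ of them, the sum drops by $K$. Otherwise all of them are played, leaving fewer than $K$ positive summands, each at most $s-t-1$. □

The warm-up rates satisfy $c_i\le v_i\le1$. For $\sigma>0$ they also satisfy

$$\sum_iv_i\le\sum_ic_i+M(D+1)/t_0\le K.$$

So the warm-up is uniformly fair, which settles the case $\sigma=0$. For $\sigma>0$ it ends with $Y_i(t_0)\ge\ell_i(t_0)$.

Each $\ell_i$ is concave with $\ell_i(0)=0$. Hence, for $t\ge t_0$,

$$c_i\le a_i(t)\le\ell_i(t_0)/t_0\le v_i,$$

and the fill step is feasible. The arm $\pi$ exists because $K<M$. The repayment step keeps $y(t)\in[0,1]^M$ and $\sum_iy_i(t)=K$. It also gives

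$$B_i(t+1)=B_i(t)+y_i(t)-a_i(t)\ge0.$$

The sets $F(t)=\{i:b_i(t+1)\le D\}$ shrink with $t$. If $i\in F(t)$, then $s=\ell_i(s)\le Y_i(s)\le s$ for $t_0\le s\le t+1$. Thus $y_i(t)=1$, so $|F(t)|\le K$. Such an arm is played in every round through $t+1$.

**Lemma B.2.** *The lags $f_i=Y_i(t)-n_{i,t}$ never exceed $D$.*

*Proof.* Let $V=[M]\setminus F(t)$ and $K'=K-|F(t)|$, so that $|V|=K'+N$. Arms outside $V$ have lag zero, and hence $\sum_Vf_i=0$. Define the convex function

$$\Psi(z)=\sum_{i\in V}(f_i-z)^++K'z=\sum_{i\in V}(z-f_i)^+-Nz.\tag{5}$$

Put $z_0=\lceil\log_2M\rceil$, $A=2z_0+3$, and $\varphi(z)=K'2^{z-A}+N2^{-z}$. Then $\varphi(z\pm1)\le2\varphi(z)$, and $\varphi\le1$ on $[z_0,z_0+3]$. We maintain the invariant

$$\Psi(z)\le K'A+\varphi(z)\qquad\text{for all integers }z.\tag{6}$$

It holds when $K'=0$ and all lags vanish, since $(-z)^+\le2^{-z}$. When an arm of lag zero joins $V$, $K'$ rises by one. The left side then rises by $z^+$ and the right side by $A+2^{z-A}\ge z^+$. So (6) holds at $t_0$ and survives changes of $V$.

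Now consider one rounding step, and write $f'$ and $\Psi'$ for the new lags and potential. If $K'=0$, nothing changes. Otherwise let $\xi$ be the smallest value of $f_i+y_i$ among the played arms of $V$. Within $V$,

$$\xi-1\le f_i'\le f_i\ \text{ for played arms},\qquad f_i\le f_i'\le\xi\ \text{ for unplayed arms}.\tag{7}$$

Suppose that $\Psi'(z)>\Psi(z)$ at an integer $z$. The first form of (5) shows that some unplayed arm has $f_i'>z$. The second shows that some played arm has $f_i'<z$. Hence $\xi-1<z<\xi$. There is at most one such integer, so $\Psi'$ satisfies (6) at all other integers.

The slope of $\Psi'$ at $x$ is $K'-|\{i\in V:f_i'>x\}|$. By (7) and the two arms just found, it is at most $-1$ for $x<\xi-1$ and at least $1$ for $x>\xi$. Thus $\Psi'$ has a minimizer $x_0\in[\xi-1,\xi]$.

Choose $z'\in\{z_0,z_0+3\}$ with $|z'-z|\ge2$. It lies at distance at least $1$ from $[\xi-1,\xi]$, so

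$$\Psi'(x_0)\le\Psi'(z')-1\le K'A.$$

Since $|x_0-z|<1$, we can write $z=(1-\mu)x_0+\mu z''$ with $z''\in\{z-1,z+1\}$ and $0\le\mu\le1/2$. Convexity gives

$$\Psi'(z)\le K'A+\mu\varphi(z'')\le K'A+\varphi(z).$$

This proves (6).

Finally,

$$K'(\xi-1)\le\sum_{\text{played }i\in V}f_i'\le\Psi'(z_0)\le K'A+1,$$

so $\xi\le A+2=D$. By (7) and induction, $f_i'\le\max\{f_i,\xi\}\le D$. □

If $i\in F(t)$, then $n_{i,t+1}=t+1$. Otherwise $n_{i,t+1}\ge\ell_i(t+1)-D=c_i(t+1)$. This proves Theorem 3.2. □

## C. Proof of Theorem 3.3

Uniform fairness bounds each of the two sums in $\Phi_T$ by $\sigma T+M$. This settles the case $\sigma=0$. For $\sigma>0$ we have $\sigma t_0\le M(D+2)$, so it also gives $\mathcal R_c(T)\le CMD$ for $T\le t_0$. Assume from now on that $\sigma>0$. All sums over steps run over $t\ge t_0$.

### C.1. Concentration and Counting

Fix $\epsilon\in(0,1]$ and define two random variables for each arm $i$.

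- $\nu_i$ is the least integer $\nu\ge512/\epsilon^2$ such that $|\hat\theta_{i,n}-\theta_i|\le\epsilon/16$ for all $n\ge\nu$.
- $\tau_i$ is the number of integers $t\ge1$ for which some $n\ge1$ satisfies $\hat\theta_{i,n}+\frac12\beta(n,t)<\theta_i-\epsilon/8$.

Since $\beta$ is nondecreasing in $t$, the integers counted by $\tau_i$ are $1,\dots,\tau_i$. In particular, $u_i(t)\ge\theta_i-\epsilon/8$ for $t>\tau_i$.

**Lemma C.1.** *For integers $m\ge512/\epsilon^2$, we have $\mathsf P[\nu_i>m]\le2e^{-m\epsilon^2/128}$. Consequently $\mathsf E\nu_i^2\le C/\epsilon^4$. Moreover, $\mathsf E\tau_i\le512/(\kappa\epsilon^2)$.*

*Proof.* Let $\Sigma_n=n(\theta_i-\hat\theta_{i,n})$. By Hoeffding's lemma, $\exp(\lambda\Sigma_n-n\lambda^2/8)$ is a supermartingale for every real $\lambda$. The maximal inequality gives, for $x>0$,

$$\mathsf P[\exists n\ge m:|\Sigma_n|>nx]\le2e^{-2mx^2},\qquad\mathsf P\Big[\max_{n\le2m}\Sigma_n\ge x\Big]\le e^{-x^2/m}.$$

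The first bound proves the claims about $\nu_i$.

If some $n\in[m,2m)$ witnesses $t\le\tau_i$, then

$$\Sigma_n>\sqrt{2m\ln_+\big(\kappa t/(2m)\big)}+m\epsilon/8.$$

By the second bound, this has probability at most $\min\{1,(2m/(\kappa t))^2\}\,e^{-m\epsilon^2/64}$. The sum over $t\ge1$ is at most $(4m/\kappa)e^{-m\epsilon^2/64}$. To finish, sum over $m=1,2,4,\dots$ using

$$me^{-m\epsilon^2/64}\le2\int_{m/2}^me^{-x\epsilon^2/64}\,dx.\qquad□$$

We record two further facts. First, $Y_j(t+1)\le n_{j,t}+D+1$, so for every $x\ge0$,

$$\sum_ty_j(t)\,\mathbb 1\{n_{j,t}\le x\}\le x+D+1.\tag{8}$$

Second,

$$u_j(t)\ge\theta_j+\frac\epsilon4\quad\Longrightarrow\quad n_{j,t}\le\nu_j+\frac{512}{\epsilon^2}\ln\big(e+\kappa\min\{t\epsilon^2,1/c_j\}\big).\tag{9}$$

Indeed, if $n=n_{j,t}\ge\nu_j$, then $\beta(n,t)\ge\epsilon/8$, so $n\le512\epsilon^{-2}\ln_+(\kappa t/n)$. Now use $n\ge\max\{\epsilon^{-2},c_jt\}$.

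### C.2. One Step of the Algorithm

Let $\omega(t)=\sum_i(a_i(t)-c_i)\ge0$. Since $\ell_i(t)-c_it=\min\{b_it,D\}$, we have $\sum_t\omega(t)\le MD$, and $\omega(t)=0$ for large $t$.

**Lemma C.2.** *Fix a step $t$ and a real $\lambda$, and let $H=\{i:u_i(t)\ge\lambda\}$. Suppressing $t$ from the notation:*

*(a) $\sum_{i\in S\cap H}(1-y_i)\le\omega+\sum_{j\in U\cap H}b_jy_j$.*

*(b) If $U\cap H\ne\emptyset$, then $\delta\le\omega+\sum_{j\in U\cap H}y_j$.*

*(c) $\sum_{j\notin H}(y_j-a_j)^+\le2\bar b\,|[p]\setminus H|$.*

*Proof.* The set $H$ is a prefix of the list. Arms before $\pi$ have $y_i=1$, and arms behind $\pi$ have $y_i\le a_i$.

Suppose that $\pi\in H$. Then $y_j\le a_j$ outside $H$, which gives (c). It also gives

$$K\le k-\sum_{S\cap H}(1-y_i)+c(U)+\omega+\sum_{U\cap H}(y_j-c_j).$$

Using (3) and $y_j-c_j\le b_jy_j$, we obtain (a) and (b).

Suppose that $\pi\notin H$. Then $y=1$ on $H$, so (a) and (b) are immediate. Let $P\supseteq H$ be the set of arms before $\pi$. The fill step gives $b(P)\le\sigma<b([p])$. Therefore $[p]\setminus H$ is nonempty, and

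$$b(P\setminus H)\le b([p])-b(H)\le b([p]\setminus H).$$

The left side of (c) is at most $b(P\setminus H)+b_\pi$, which proves (c). □

### C.3. Misses of Saturated Arms

Let $r_{i,\infty}=\lim_Tr_{i,T}$. For a deterministic integer $t_1\ge0$ and $j\in U$, define

$$\rho(\epsilon)=\sum_{i:\,\theta_i\ge\theta_p+\epsilon}\mathsf E\,r_{i,\infty},\qquad I_j(t_1)=\sum_{t\ge\max\{t_0,t_1\}}y_j(t)\,\mathbb 1\{u_j(t)\ge\theta_p+\epsilon/2\}.$$

**Lemma C.3.** *We have*

$$\rho(\epsilon)\le b(S)\,t_1+\frac{512\,kN}{K\epsilon^2}+\sum_{j\in U}b_j\,\mathsf EI_j(t_1)+CMD.$$

*Proof.* Let $\theta_i\ge\theta_p+\epsilon$ and put $T_i=t_0+t_1+\tau_i$. By Theorem 3.2,

$$r_{i,\infty}\le D+b_iT_i+\sum_{t\ge T_i}(1-y_i(t)).$$

For $t\ge T_i$ we have $u_i(t)\ge\theta_p+\epsilon/2$. Sum over $i$ and apply Lemma C.2(a) with $\lambda=\theta_p+\epsilon/2$. It remains to note that $b(S)t_0\le\sigma t_0\le CMD$ and $\bar b\,\mathsf E\tau_i\le512N/(K\epsilon^2)$. □

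The next lemma shows that spare capacity can take the place of a small quota.

**Lemma C.4.** *For $j\in U$,*

$$\mathsf EI_j(0)\le\frac C{\epsilon^2}\ln\Big(e+\frac\kappa{\max\{c_j,\delta/|U|\}}\Big)+\frac{CMD}{|U|}.$$

*Proof.* The bound with $c_j$ in the denominator follows from (8), (9) and Lemma C.1. For the other bound, assume $\delta>0$ and put

$$\chi=\frac{\kappa|U|}\delta,\qquad g(t)=\frac{512}{\epsilon^2}\ln(e+\kappa t\epsilon^2),\qquad Q=\sum_{l\in U}\nu_l+\sigma t_0+M(2D+1).$$

Call a step $s\ge t_0$ *quiet* if $u_l(s)<\theta_p+\epsilon/4$ for all $l\in U$. Consider a step $t$ with $u_j(t)\ge\theta_p+\epsilon/2$ and $n:=n_{j,t}\ge4\nu_j$. There are two cases.

*Case 1: no step in $[t/2,t]$ is quiet.* At least $t/2-t_0$ steps up to $t$ are then not quiet. Sum Lemma C.2(b) over them, with $\lambda=\theta_p+\epsilon/4$. By (8), (9) and $\delta\le\sigma$,

$$\delta t/2\le Q+|U|\,g(t).$$

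Thus $z=e+\kappa t\epsilon^2$ satisfies

$$z\le e+2\chi\epsilon^2Q/|U|+1024\chi\ln z.$$

Since $\ln z\le\sqrt z$ and $1024\chi\sqrt z\le z/2+(1024\chi)^2/2$, we get

$$e+\kappa t\epsilon^2\le W:=2e+4\chi\epsilon^2Q/|U|+(1024\chi)^2.$$

*Case 2: some $s\in[t/2,t]$ is quiet.* Then $u_j(t)-u_j(s)>\epsilon/4$. Let $m=n_{j,s}\le n$. If $m\ge\nu_j$, we would have

$$u_j(t)-u_j(s)\le\frac\epsilon8+\beta(m,t)-\beta(m,s)\le\frac\epsilon8+\sqrt{\frac{8\ln2}m}\le\frac\epsilon4,$$

which is impossible. So $m<\nu_j\le n/4$. It follows that $t/n\le s/m$ and $\beta(n,t)\le\frac12\beta(m,s)$. Hence

$$\hat\theta_{j,m}+\beta(m,s)<u_j(t)-\frac\epsilon4\le\theta_j-\frac{3\epsilon}{16}+\frac12\beta(m,s).$$

This shows that $s\le\tau_j$, and so $t\le2\tau_j$.

Combining the two cases with (9), every step counted in $I_j(0)$ satisfies

$$n_{j,t}\le4\nu_j+\frac{512}{\epsilon^2}\ln(W+2\kappa\tau_j\epsilon^2).$$

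By Lemma C.1,

$$\mathsf E[W+2\kappa\tau_j\epsilon^2]\le C(e+\chi)^2\big(1+\epsilon^2MD/|U|\big).$$

The claim follows from (8), Jensen's inequality and $\ln(1+x)\le x$. □

Lemmas C.3 and C.4, with $t_1=0$ and $G\ge N$, give $\rho(\epsilon)\le CG/\epsilon^2+CMD$. If $\Delta_+<\infty$, the function $\rho$ is constant on $(0,\Delta_+]$, and therefore

$$\sum_{i\in S}(\theta_i-\theta_p)\,\mathsf E\,r_{i,\infty}=\Delta_+\rho(\Delta_+)+\int_{\Delta_+}^1\rho(\epsilon)\,d\epsilon\le\frac{CG}{\Delta_+}+CMD.\tag{10}$$

If $\Delta_+=\infty$, the left side is zero. This bounds the first sum in $\Phi_T$ for every $T$.

### C.4. Excess Plays of the Other Arms

Let $d_j=\theta_p-\theta_j$ and $J=\{j:d_j>0\}$. We may assume $J\ne\emptyset$. The lags sum to zero and are at most $D$, so their negative parts total at most $MD$. Thus, for $T\ge t_0$,

$$\sum_{j\in J}d_j(n_{j,T}-\lfloor c_jT\rfloor)\le\sum_{j\in J}d_jB_j(T)+CMD.\tag{11}$$

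Since $\sum_jB_j(t_0)\le\sigma t_0$, we also have

$$\sup_{T\ge t_0}\sum_{j\in J}d_jB_j(T)\le\sigma t_0+\sum_{j\in J}d_j\sum_t(y_j(t)-a_j(t))^+.\tag{12}$$

Split the inner sum as $\mathcal E_j+\mathcal E_j'$, where $\mathcal E_j$ collects the steps with $u_j(t)\ge\theta_j+d_j/2$.

Since $(y_j-a_j)^+\le b_jy_j$, applying (8) and (9) with $\epsilon=d_j$ gives

$$\sum_{j\in J}d_j\,\mathsf E\,\mathcal E_j\le CG_0/\Delta_-+CMD.$$

If $d_j\ge\epsilon$, the steps in $\mathcal E_j'$ have $u_j(t)<\theta_p-\epsilon/2$. An arm $i\le p$ has an index below this level only when $t\le\tau_i$. Lemma C.2(c) and $p\le K$ therefore give

$$\sum_{j:\,d_j\ge\epsilon}\mathsf E\,\mathcal E_j'\le2\bar b\sum_{i\le p}\mathsf E\tau_i\le\frac{1024N}{\epsilon^2}.$$

Integrating over $\epsilon$ as in (10) yields $\sum_{j\in J}d_j\,\mathsf E\,\mathcal E_j'\le CN/\Delta_-$.

So the right side of (12) has expectation at most $CG_0/\Delta_-+CMD$. Together with (10), (11) and Theorem 3.1, this proves the first bound of Theorem 3.3.

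For the second bound, $n_{i,t}\ge c_it$ implies that $u_i(t)\to\theta_i$ almost surely. So from some finite step on, $a(t)=c$ and the list is sorted by the true means. The arm $\pi$ is then the first one at which the running sum of the $b_i$ exceeds $\sigma$. Since

$$b(\{i:\theta_i>\theta_p\})\le\sigma<b(\{i:\theta_i\ge\theta_p\}),$$

we have $\theta_\pi=\theta_p$.

After the fill step, $1-y_\pi\ge\zeta$, where $\zeta$ is the least positive value of $b(H)-\sigma$ over $H\subseteq[M]$. The arms of $J$ are last in the list, so they repay first. Their total credit therefore falls in each step by at least $\min\{\zeta,\ c_{\min},\ \sum_{j\in J}B_j(t)\}$. It reaches zero in finite time and stays there.

By (12) and dominated convergence, $\mathsf E\sum_{j\in J}d_jB_j(T)\to0$. The second bound now follows from (10) and (11). □

## D. Proof of Theorem 3.4

The cases $\sigma=0$ and $T\le t_0$ are handled as in Appendix C. Call a step *regular* if $a(t)=c$ and the list is sorted by the true means.

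Both indices differ from the empirical mean by $O(\sqrt{\ln t/n_{i,t}})$; for KL-UCB this follows from Pinsker's inequality. Since $n_{i,t}\ge c_it$, the first maximal inequality in the proof of Lemma C.1 shows that the probability of an irregular step decays exponentially in $t$. The expected number of irregular steps is therefore finite.

In a regular step, the fill step attains the optimal value $\theta\cdot x^*$, and repayment does not decrease this value. Any other step, and any warm-up round, loses at most $K$. Hence $T\,\theta\cdot x^*-\mathsf E[\theta\cdot Y(T)]$ is bounded above.

Finally, $\theta\cdot n_{\cdot,T}\ge\theta\cdot Y(T)-MD$. The maximum in (2) is at most $T\,\theta\cdot x^*+M$, because $\Phi_T(Tx^*)\le M$. □

## E. Proof of Theorem 4.1

Here $k=K-L$ and $|U|=N+L$. Put $\Lambda=\ln(K^2/(kL))$, so that

$$\Gamma=\frac{kN\Lambda}{K},\qquad\Lambda\ge\max\{\ln4,\ \ln(K/L),\ \ln(K/k)\}.$$

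For $L\ge2$, let $c_0=(L-1)/(N+L-1)$. Then $c_j\ge c_0$ and

$$\frac{\bar b}{c_0}\le\frac N{L-1},\qquad\frac\kappa{c_0}\le\frac K{L-1}\le\frac{2K}L.\tag{13}$$

*Case $L=1$.* We have $\kappa|U|\le2K$. By (3), $\delta=\sum_{j\in U}(1/|U|-c_j)$, and every term is nonnegative. So at most $2\delta|U|$ arms of $U$ have $c_j<1/(2|U|)$. Hence

$$G\le|U|\ln(e+4K)+2\delta|U|\ln(e+2K/\delta)\le CN\ln(eK)\le C\Gamma,$$

where the second term is absent if $\delta=0$. Theorem 3.3 gives the claim.

*Case $2\le L\le K/2$.* By (13), $G\le2N\ln(e+2K/L)\le C\Gamma$. Theorem 3.3 again applies.

*Case $L>K/2$.* Here $L\ge2$. Fix $\epsilon\in(0,1]$, and let $m=\lceil1024\Lambda/\epsilon^2\rceil$ and $t_1=\lceil m/c_0\rceil$. By (13),

$$b(S)\,t_1\le\frac{kNm}{L-1}+M\le\frac{C\Gamma}{\epsilon^2}+M.$$

For $t\ge\max\{t_0,t_1\}$ we have $n_{j,t}\ge m$ and $\kappa t/n_{j,t}\le4$, so $\beta(n_{j,t},t)\le\epsilon/8$. A step counted in $I_j(t_1)$ must therefore have $m\le n_{j,t}<\nu_j$. By (8), the Cauchy–Schwarz inequality and Lemma C.1,

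$$\mathsf EI_j(t_1)\le\mathsf E[\nu_j\mathbb 1\{\nu_j>m\}]+D+1\le\frac{Ce^{-4\Lambda}}{\epsilon^2}+D+1\le\frac{Ck}{K\epsilon^2}+D+1.$$

Lemma C.3 and $b(U)\le2N$ now give $\rho(\epsilon)\le C\Gamma/\epsilon^2+CMD$. So (10) holds with $\Gamma$ in place of $G$, and Appendix C.4 completes the proof. □

## F. Proof of Theorem 4.2

Keep $k$ and $\Lambda$ as in Appendix E, and set

$$h=\Big\lfloor\frac\Lambda{500L\Delta^2}\Big\rfloor\ge\frac\Lambda{1000L\Delta^2},\qquad t=(N+L-1)h,\qquad\rho_0=\frac{kLNh}{32K}.$$

Uniform fairness gives $X_i:=n_{i,t}-(L-1)h\ge0$ for every arm, and $r_{i,t}=Nh-X_i$.

Call the Bernoulli means $\frac12+2\Delta$, $\frac12+\Delta$ and $\frac12$ *high*, *medium* and *low*. We use two types of instance, with all possible assignments of the means to the arms.

- Type I has $k-1$ high arms, one medium arm and $N+L$ low arms.
- Type II has $k$ high arms, one medium arm and $N+L-1$ low arms.

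In both types, the $k$-th and $(k+1)$-th largest means differ by $\Delta$.

We claim that some such instance has $\sum_{i\in S}\mathsf E\,r_{i,t}>\rho_0$. This suffices: misses never decrease, so Theorem 3.1 then gives

$$\mathcal R_c(T)\ge\Delta\rho_0\ge\frac{\Gamma}{32000\,\Delta}\qquad\text{for all large }T.$$

Suppose the claim is false. Draw a uniformly random type I instance and a uniformly random low arm $j$ in it. Let $\mathsf P_1$ be the resulting law. Let $\mathsf P_2$ be the law when the mean of $j$ is instead made high. Under $\mathsf P_2$ the instance has type II, and, given the instance, $j$ is uniform among its $k$ high arms. Put

$$s=\frac{3(L+1)Nh}{4(N+L)}\le\min\Big\{\frac{3Nh}4,\ \frac{3Lh}2\Big\}.$$

In a type I instance, the identity $\sum_ir_{i,t}=Nt$ gives $\sum_{\text{low }i}X_i=Nh+\sum_{i\in S}r_{i,t}$. Hence $\mathsf E_1X_j\le(Nh+\rho_0)/(N+L)$. By Markov's inequality and $1/(L+1)\le\min\{1/2,\ k/K\}$,

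$$\alpha_1:=\mathsf P_1[X_j>s]\le\frac43\Big(\frac1{L+1}+\frac k{32K}\Big)\le\min\Big\{\frac{17}{24},\ \frac{11k}{8K}\Big\}.$$

Under $\mathsf P_2$ we have $\mathsf E_2\,r_{j,t}\le\rho_0/k$, so

$$\alpha_2:=\mathsf P_2[X_j\le s]\le\mathsf P_2[r_{j,t}\ge Nh/4]\le\frac L{8K}.$$

The sum of the two Kullback–Leibler divergences between the laws of $\mathbb 1\{X_j>s\}$ is therefore

$$(1-\alpha_1-\alpha_2)\ln\frac{(1-\alpha_1)(1-\alpha_2)}{\alpha_1\alpha_2}\ge\frac16\ln\frac{49K^2}{33kL}>\frac\Lambda6.\tag{14}$$

On the other hand, let $m=\lfloor(L-1)h+s\rfloor\le\frac52Lh$. The event $X_j>s$ says that arm $j$ receives its $(m+1)$-th play by round $t$. It is determined by the initial random draw, the policy's own randomness, the reward sequences of the other arms, and the first $m$ rewards of $j$. Only the last of these has different laws under $\mathsf P_1$ and $\mathsf P_2$. By the data-processing inequality, the left side of (14) is at most

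$$m\cdot2\Delta\ln\frac{1+4\Delta}{1-4\Delta}\le32m\Delta^2\le80Lh\Delta^2\le\frac{4\Lambda}{25}<\frac\Lambda6.$$

This contradicts (14) and proves the claim. □

The ties in these instances are inessential. The expected misses at the fixed time $t$ are continuous in the means, and the claim is a strict inequality. The same bound therefore holds on a nearby instance with distinct means and gap at least $\Delta$.
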